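# Gaussian Process Planning with $n$ Sample Measurements: The Exact Price of a Finite Search Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

The $\epsilon$-optimal *Gaussian process planning* ($\epsilon$-GPP) policy of Ling, Low, and Jaillet (2016) replaces each future measurement by $n$ weighted samples, and its guarantee needs $n$ to grow with the horizon $H$. This paper determines how well $n$ samples can do under the rewards used in Bayesian optimization. The best fraction of the Bayes-optimal value that can be guaranteed at all horizons is a constant
$$c_n=1-\frac1{2n}+o\Big(\frac1n\Big).$$
The lower bound on the loss holds for the squared exponential kernel, even if the samples and weights of every stage are tuned to the instance. A randomized rule with B-spline weights attains this asymptotic value and guarantees $1-1/n$ for every $n$, kernel, and horizon. In particular, two samples secure half of the optimum. For $H\ge n^C$, with $C$ an absolute constant, the worst-case relative loss is $\Theta(\min\{1/n,(\log H)/n^2\})$.

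## 1 Introduction

An agent that plans in a field modeled by a *Gaussian process* (GP) must anticipate measurements that range over a continuum. Nonmyopic planners keep $n$ candidates for each measurement and search the resulting tree. The tree size carries a factor $n^H$, so it matters how small $n$ can be. Three lines of work bear on this question.

**GP planning and Bayesian optimization (BO).** Ling, Low, and Jaillet (2016) obtain loss $\epsilon$ with $n=\tilde O(H^2\sigma L/\epsilon)$. Here $\sigma$ is a predictive standard deviation and $L$ is a Lipschitz constant whose defining recursion can grow exponentially in $H$. Kharkovskii, Ling, and Low (2020) extend the framework to macro-actions by Monte Carlo sampling, with a sample size at least quadratic in $H/\epsilon$. Trees with few branches per node are used in practice (Jiang et al. 2020).

**Scenario trees.** The guarantees of sparse sampling (Kearns, Mansour, and Ng 2002) and of recent nested-distance constructions (Pflug and Pichler 2026) also need branching that grows with the number of stages. These analyses add up one error per stage. Using conditional means as samples, so that Jensen's inequality gives a one-sided bound, is classical (Birge and Wets 1986).

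**Coarse information.** For a single fixed, smooth decision problem, $n$ classes lose $O(1/n^2)$ (Wilson 1989). Two classes retain half of the gain from assortative matching under hazard rate conditions (McAfee 2002). Lyu, Suen, and Zhang (2024) characterize the best partition for a given convex objective. These results concern one stage.

We show that, for BO rewards, the dependence of $n$ on the horizon and on the Lipschitz constant can be removed from a relative guarantee (Section 3). We then show that the rate $1/n$ cannot be improved uniformly in the horizon, and we identify its constant (Section 4). Both directions reduce to one question: how large a multiple of a Gaussian can a mixture of its $n$-point quantizations dominate in convex order? To our knowledge, neither this reduction nor its answer was known.

## 2 Gaussian Process Planning with $n$ Samples

**Notations and Preliminaries.** Let $G$ be standard normal, with density $\varphi$, distribution function $\Phi$, and tail $\bar\Phi=1-\Phi$. Let $I(p)=\varphi(\Phi^{-1}(p))$, with $I(0)=I(1)=0$. This function is concave, symmetric about $1/2$, and satisfies $I''=-1/I$.

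For a mean-zero random variable $X$, let $C_X(a)=\mathbb E(X-a)_+$. Let $T_X(p)$ be the integral of its quantile function over $[1-p,1]$. Then $T_X$ is concave and vanishes at $0$ and $1$. Moreover, $T_G=I$ and $C_X(a)=\max_p\,(T_X(p)-ap)$.

Suppose that $X,X'$ have mean zero and that $F$ is convex with slopes in an interval of length $R$. Since $\mathbb EF(X)-\mathbb EF(X')=\int(C_X-C_{X'})\,dF'$, for $\delta\ge0$ we have
$$C_X\le C_{X'}+\delta\quad\Longrightarrow\quad \mathbb EF(X)\le \mathbb EF(X')+R\delta. \tag{1}$$

**Problem Formulation.** An *instance* has a finite set of locations and a GP $(Y_s)$, whose mean given the prior data is $\mu_s$. At stage $t=1,\dots,H$, a robot moves to $s_t\in\mathcal A(s_{t-1})$. It measures $z_t$, which is $Y_{s_t}$ plus independent Gaussian noise of positive variance, and earns $z_t+R_3(s_1,\dots,s_t)$ for a known function $R_3$. This covers the BO, upper confidence bound (UCB), and log-GP entropy criteria of Ling, Low, and Jaillet (2016). Let $V^*$ be the value of an optimal policy $\pi^*$.

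The *innovation* $\xi_t$ is $z_t$ minus its predictive mean, divided by its predictive standard deviation. Under any policy, it is standard normal and independent of the past. The posterior mean at $s$ after stage $t$ is $\mu_s+\sum_{u\le t}k_u(s)\xi_u$, where the function $k_u$ depends only on $s_1,\dots,s_u$. A policy with path $\mathbf s$ therefore has value
$$\mathbb E\Big[M(\mathbf s)+\sum_{t}g_t(\mathbf s)\,\xi_t\Big],$$
where $M(\mathbf s)=\sum_t(\mu_{s_t}+R_3(s_1,\dots,s_t))$ and $g_t(\mathbf s)=\sum_{u>t}k_t(s_u)$.

An instance is *nonnegative* if $M\ge0$ on every path. BO and UCB with zero mean are examples.

**Sampling Rules.** An *$n$-point rule* is a mean-zero distribution with at most $n$ atoms. Rules $X_1,\dots,X_H$ define the Bellman equations
$$J_H(\mathbf s,x)=M(\mathbf s)+\sum_t g_t(\mathbf s)x_t,\qquad J_{t-1}(s_{<t},x_{<t})=\max_{s_t\in\mathcal A(s_{t-1})}\mathbb E\,J_t(s_{\le t},x_{<t},X_t). \tag{2}$$
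We call $J_0$ the *planned value*. The *induced policy* takes the maximizer in (2) at the innovations actually observed. It breaks ties by the order in which $\mathcal A(s_{t-1})$ is listed. This is $\epsilon$-GPP in standardized coordinates, with the samples and weights left free.

An *$n$-branch tree policy* chooses at each node a location and a partition of $\mathbb R$ into at most $n$ Borel cells. It then moves to the child indexed by the cell containing the innovation. Both choices may depend arbitrarily on the node.

An *interval rule* is given by $0=p_0\le\dots\le p_n=1$. It cuts the line at the thresholds $b_j=\bar\Phi^{-1}(p_j)$ and replaces $G$ by its conditional mean in each cell. Its weights and samples are
$$w_j=p_j-p_{j-1},\qquad x_j=\frac{I(p_j)-I(p_{j-1})}{w_j},$$
with empty cells omitted. For such a rule, $T_X$ interpolates $I$ linearly at the $p_j$, so
$$C_X(a)=\max_{0\le j\le n}\big(I(p_j)-ap_j\big)\le C_G(a). \tag{3}$$

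**Definition 1.** A probability distribution $P$ over $n$-point interval rules has *efficiency* $c\in[0,1]$ if $\mathbb E_{X\sim P}\,C_X(a)\ge C_{cG}(a)$ for all $a$. Let $c_n$ be the largest efficiency of any such $P$.

The maximum exists because the vectors $(p_j)$ form a compact set and (3) is continuous in them. Throughout, $n\ge2$.

## 3 Spline Sampling

Instead of accumulating errors stage by stage, we compare the tree with the problem in which every innovation is multiplied by $c$. The factor $c$ is then paid only once.

**Performance Guarantee.** Let $N^*=V^*-\mathbb E_{\pi^*}M(\mathbf s)=\mathbb E_{\pi^*}\sum_t(Y_{s_t}-\mu_{s_t})$. This is at most $H\,\mathbb E\max_s(Y_s-\mu_s)$.

**Theorem 1.** *For any interval rules, the induced policy has value at least $J_0$, and some $n$-branch tree policy has value exactly $J_0$. If the $H$ rules are drawn independently from a distribution of efficiency $c$, then*
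$$\mathbb EJ_0\ge V^*-(1-c)N^*.$$
*In a nonnegative instance, $\mathbb EJ_0\ge cV^*$.*

Appendix A gives the proof.

**Choice of Rule.** Let $F_k$ be the distribution function of a sum of $k$ independent uniform variables on $[0,1]$. *Spline sampling* draws $u$ uniformly from $(0,1)$ and uses the interval rule
$$p_j=F_{n-1}(j-u),\qquad j=0,\dots,n.$$
Its weights are values of a cardinal B-spline. The random shift is a form of dithering (Roberts 1962). For $n=2$, the rule cuts the line at one standard normal threshold.

**Theorem 2.** *For every $n\ge2$,*
$$\frac1{en+1}\le 1-c_n\le\frac1n,\qquad\text{and}\qquad\lim_{n\to\infty}n(1-c_n)=\frac12 .$$
*Spline sampling has efficiency $1-1/n$ for every $n$, and efficiency $1-(1/2+o(1))/n$ as $n\to\infty$.*

The proof, in Appendix B, uses the convexity criterion behind the entropy tensorization of Latała and Oleszkiewicz (2000). That $-I$ meets this criterion was noted by Chafaï (2006).

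*Remark 1.* In a nonnegative instance, expected relative loss $\delta$ needs only $n=\lceil1/\delta\rceil$ samples. In any instance, $n\ge H\,\mathbb E\max_s(Y_s-\mu_s)/\epsilon$ gives expected additive loss at most $\epsilon$.

*Remark 2.* The planner computes $J_0$, and $J_0\le V^*$. By Markov's inequality, the best of $r$ draws loses at most $2N^*/n$ with probability at least $1-2^{-r}$.

## 4 Lower Bounds and Discussion

**Long Horizons.** No other choice of samples improves on $c_n$.

**Theorem 3.** *Fix $n\ge2$, $\eta>0$, a noise variance, and any hyperparameters of the squared exponential kernel. For every sufficiently large $H$, there is an instance on a line with $\mu=0$, $R_3=0$, and $V^*>0$ in which the following policies all have value at most $(c_n+\eta)V^*$:*

*(a) the policy induced by any $n$-point rules $X_1,\dots,X_H$;*

*(b) every $n$-branch tree policy.*

The instance, built in Appendix C, is fixed before the rules are chosen. It offers one valuable route and many decoys. Rules that do not overstate the spread of a Gaussian undervalue the valuable route, and rules that overstate it overvalue a decoy. The first move is irrevocable, so replanning does not help.

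**Finite Horizons.** Let $\mathrm{Loss}(n,H)$ be the supremum, over nonnegative instances with horizon $H$ and $V^*>0$, of the infimum over $n$-point rules of the induced policy's relative loss. Theorems 1 and 3 give
$$\sup_H\mathrm{Loss}(n,H)=\lim_{H\to\infty}\mathrm{Loss}(n,H)=1-c_n.$$

**Theorem 4.** *There is an absolute constant $C$ such that, uniformly over $n\ge2$ and $H\ge n^C$,*
$$\mathrm{Loss}(n,H)=\Theta\Big(\min\Big\{\frac1n,\frac{\log H}{n^2}\Big\}\Big).$$
*The same holds for $n$-branch tree policies.*

*For all $H$ and $n\ge3$, let $\tau=\sqrt{2\log(Hn^2)}$. The interval rule with $n-1$ equally spaced thresholds from $-\tau$ to $\tau$ has relative loss at most $(8\log(Hn^2)+1)/(n-2)^2$ in every nonnegative instance.*

Appendix D gives the proof. The equally spaced partition of $\epsilon$-GPP is therefore optimal up to a constant for $n^C\le H\le e^n$, once its width is chosen as above and its samples are moved to the cell means.

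*Remark 3.* With its original closed-form parameters, $\epsilon$-GPP needs polynomially many samples to secure any constant fraction. Those parameters satisfy $n\ge2+\tau\sqrt{\pi/2}\,e^{\tau^2/2}$, where $[-\tau,\tau]$ contains the standardized samples. If no node uses more than $n$ samples, then $\tau\le\sqrt{2\log n}$ everywhere.

Consider a corridor of $H-1$ independent zero-mean sites, followed by a return to any one of them. Let $\rho$ be the standard deviation of a site's posterior mean after one visit. The corridor is worth $(1+o(1))\rho\sqrt{2\log H}$, but its planned value is at most $\rho\sqrt{2\log n}$. Offered a sure reward just above the latter amount, the policy takes it. It earns a fraction $(1+o(1))\sqrt{\log n/\log H}$ of the corridor's value.

*Remark 4.* The lower bounds use the identity reward, so they apply to the full Lipschitz reward class of GPP. They use general reachability sets rather than a grid. They limit the two kinds of planner defined in Section 2, and do not cover other methods such as multilevel Monte Carlo (Yang et al. 2024).

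## 5 Conclusion

Planning with $n$ sample measurements costs a fraction $1-c_n\sim1/(2n)$ of the Bayes-optimal value in the worst case. The sample size needed for a relative guarantee does not grow with the horizon, but its linear dependence on the inverse loss cannot be improved. A closed form for $c_n$ at fixed $n$ remains open, as does a comparable guarantee for nonconvex rewards.

## A Proof of Theorem 1

Each $J_t$ is convex and Lipschitz in $x_{\le t}$, since maxima and expectations preserve these properties. By (1) and (3), replacing $X_t$ by $\xi_t$ cannot decrease the expectation in (2). So $J_t(s_{\le t},\xi_{\le t})$ is a submartingale under the induced policy, whose value is therefore $\mathbb EJ_H\ge J_0$.

For the tree policy, replace each innovation by its cell mean and use the maximizers in (2). The cell means are independent with laws $X_t$. The path is a function of the cells, and the conditional mean of $\xi_t$ given all the cells is its cell mean. This policy thus has value $J_0$.

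Let $J^c_t$ solve (2) with $cG$ in place of every $X_t$. We claim that $\mathbb E_{\rm rules}J_t\ge J^c_t$ pointwise. This holds at $t=H$. Suppose it holds at $t$. The function $J_t$ depends only on the rules after stage $t$, which are independent of the rule at stage $t$. Hence
$$\mathbb E_{\rm rules}J_{t-1}\ \ge\ \max_{s_t}\mathbb E_{X\sim P}\,\mathbb E\,J^c_t(s_{\le t},x_{<t},X)\ \ge\ \max_{s_t}\mathbb E\,J^c_t(s_{\le t},x_{<t},cG)=J^c_{t-1}.$$
The second inequality applies (1) to the mixture of the rules under $P$.

Finally, run $\pi^*$ on $x/c$ in the scaled problem. This gives $J^c_0\ge\mathbb E_{\pi^*}M+cN^*=V^*-(1-c)N^*$. If $M\ge0$, then $N^*\le V^*$. $\square$

## B Proof of Theorem 2

### B.1 Spline sampling has efficiency $1-1/n$

Let $U_1,\dots,U_n$ be independent and uniform on $[0,1]$. Fix $t\in(0,n)$ and define
$$\mathcal E=\{U_1+\dots+U_n\le t\},\quad p=F_n(t),\quad q_k=\Pr(\mathcal E\mid U_1,\dots,U_k),\quad D_k=\mathbb EI(q_k).$$
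Then $D_0=I(p)$, $D_n=0$, and $q_1=F_{n-1}(t-U_1)$.

For each shift $u$, take in (3) the index $j\in\{0,\dots,n\}$ with $j-u\in(t-1,t]$. Then $j-u$ is uniform on that interval, so $p_j$ has the law of $q_1$. Thus $\mathbb E_uC_X(a)\ge D_1-ap$. Since $C_{cG}(a)=\sup_{0<p<1}(cI(p)-ap)$, efficiency $c$ follows if $D_1\ge cD_0$ for every $t$.

Define
$$B(x,y)=\int_y^x\frac{x-v}{I(v)}\,dv=\int_0^1\frac{(1-r)(x-y)^2}{I(y+r(x-y))}\,dr,\qquad B(y,y)=0.$$
For $0<y<1$, this equals $I(y)+I'(y)(x-y)-I(x)$. The map $(\alpha,\beta)\mapsto\alpha^2/\beta$ is jointly convex and nonincreasing in $\beta\ge0$, and $I$ is concave. So $B:[0,1]^2\to[0,\infty]$ is jointly convex.

Since $(q_k)$ is a martingale, $D_{k-1}-D_k=\mathbb EB(q_k,q_{k-1})$. Given $U_k$, the conditional means of $q_k$ and $q_{k-1}$ are $\Pr(\mathcal E\mid U_k)$ and $p$. Jensen's inequality and symmetry give $D_{k-1}-D_k\ge D_0-D_1$. Therefore
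$$k(D_0-D_1)\le D_0-D_k\qquad(1\le k\le n). \tag{4}$$
Taking $k=n$ yields $D_1\ge(1-1/n)D_0$.

### B.2 Spline sampling has efficiency $1-(1/2+o(1))/n$

We show that $\limsup n(D_0-D_1)/D_0\le1/2$ along any sequence $t=t_n$. The symmetry $t\mapsto n-t$ lets us assume $p\le1/2$. Passing to a subsequence, we may also assume that $p$ converges.

*Case 1: $p\to\Phi(z)>0$.* Fix $\theta\in(0,1)$ and take $k=\lfloor\theta n\rfloor$. By the central limit theorem, $q_k$ converges in law to $\Phi((z-\sqrt\theta\,G)/\sqrt{1-\theta})$. Hence $D_k\to\sqrt{1-\theta}\,\varphi(z)$. By (4), the limit superior is at most $(1-\sqrt{1-\theta})/\theta$, which tends to $1/2$ as $\theta\to0$.

*Case 2: $p\to0$.* The density of $U_1$ given $\mathcal E$ is $r(u)=F_{n-1}(t-u)/p$. Let $K=\int_0^1 r\log r$. The law of $(U_1,\dots,U_n)$ given $\mathcal E$ has relative entropy $\log(1/p)$ with respect to the uniform law. Superadditivity of relative entropy with respect to a product measure gives $K\le n^{-1}\log(1/p)$.

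The density $r$ is Lipschitz, nonincreasing, and log-concave. So $\log r(0)\le\log r(u)-ur'(u)/r(u)$ almost everywhere on its support. Multiplying by $r(u)$ and integrating by parts gives $\log r(0)\le K+1$, a case of an inequality of Bobkov and Madiman (2011). Both $p$ and $q_1=p\,r(U_1)$ are therefore at most $\bar q=e\,p^{1-1/n}$, which tends to $0$.

The function $\lambda(v)=I(v)/v$ is decreasing, so $I(v)\ge v\lambda(\bar q)$ on $(0,\bar q]$. Hence
$$D_0-D_1=\mathbb EB(q_1,p)\le\frac{\mathbb E[q_1\log(q_1/p)-q_1+p]}{\lambda(\bar q)}=\frac{pK}{\lambda(\bar q)}.$$
Since $\lambda(v)\sim\sqrt{2\log(1/v)}$ as $v\to0$,
$$\frac{n(D_0-D_1)}{D_0}\le\frac{\log(1/p)}{\lambda(p)\lambda(\bar q)}\to\frac12 .$$

### B.3 The bound $1-c_n\ge1/(en+1)$

Use the convex function $F(x)=|x|e^{x^2/2}$. A sample $x>0$ of an interval rule with weight $w=\bar\Phi(b)$ satisfies $x\le\lambda:=\varphi(b)/w$. The variance of $G$ given $G>b$ is $1+b\lambda-\lambda^2\ge0$, so $\lambda^2\le b^2+2$. Hence
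$$wF(x)\le\varphi(b)e^{\lambda^2/2}\le e/\sqrt{2\pi}.$$
Negative samples are symmetric, so $\mathbb EF(X)\le en/\sqrt{2\pi}$ for every interval rule.

For $c<1$, we have $\mathbb EF(cG)=2c/((1-c^2)\sqrt{2\pi})$. The function $F$ is an increasing limit of Lipschitz convex functions. By (1), efficiency $c$ therefore forces $en\ge2c/(1-c^2)\ge c/(1-c)$, which is the claimed bound.

### B.4 The bound $1-c_n\ge(1/2-o(1))/n$

We count the thresholds needed in each tail. Let $P$ have efficiency $c=c_n$, and put $\beta=c^{-2}-1$. By B.1 and B.3, $\beta>0$ and $\beta\to0$.

Write $y_j=-\log p_j$ and $b(y)=\bar\Phi^{-1}(e^{-y})$. The function $b$ is concave because $\bar\Phi$ is log-concave. Let $\psi(v)=(1+v)e^{-v}$, with $\psi(\infty)=0$. For $a=b(y)$,
$$I(p_j)-ap_j=\int_{y_j}^\infty(b(u)-b(y))e^{-u}\,du\le b'(y)e^{-y}\,\psi(y_j-y).$$
As $a\to\infty$, uniformly in $c\in[1/2,1]$,
$$b'(y)e^{-y}=\frac{\bar\Phi(a)^2}{\varphi(a)}\sim\frac{\varphi(a)}{a^2},\qquad C_{cG}(a)\sim\frac{c^3\varphi(a/c)}{a^2}.$$
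Also $a^2/2\le y$ for $a\ge0$. Fix $h>0$. Definition 1 and (3) give, as $n\to\infty$ and uniformly in $y\ge h/\beta$,
$$\mathbb E_P\max_j\psi(y_j-y)\ge(1-o(1))e^{-\beta y}. \tag{5}$$

For each $w>0$, there is a level $\theta_w>0$ for which $\{\psi>\theta_w\}$ has length $w$. This set is the interval $(v,v+w)$ with $1+v=w/(e^w-1)$, and it contains $0$. The integral of $\psi$ over it is $e^{-v}(1-e^{-w})=we^{-\zeta(w)}$, where
$$\zeta(w)=\log\frac{w}{1-e^{-w}}-1+\frac{w}{e^w-1}.$$
In particular, $e^{-\zeta(w)}>\theta_w$. Differentiation gives $\zeta'(w)/w=w^{-2}-e^w/(e^w-1)^2>0$. So $\zeta$ increases from $0$ to $\infty$, and
$$\int_0^\infty\frac{dz}{\zeta^{-1}(z)}=\int_0^\infty\frac{\zeta'(w)}{w}\,dw=\Big[\frac1{e^w-1}-\frac1w\Big]_0^\infty=\frac12 . \tag{6}$$

Fix $i\ge1$, and let $w=\zeta^{-1}((i+1)h)$. Let $N_i$ count the $y_j$ in the window $[ih/\beta,(i+1)h/\beta)$. Integrate the inequality
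$$\max_j\psi(y_j-y)-\theta_w\le\sum_j(\psi(y_j-y)-\theta_w)_+$$
over the points $y$ of the window at distance at least $w$ from its ends. Only those $y_j$ inside the window contribute to the right side. Taking expectations and using (5),
$$(h/\beta-2w)\big(e^{-\zeta(w)}-\theta_w-o(1)\big)\le\mathbb E_PN_i\cdot w\big(e^{-\zeta(w)}-\theta_w\big).$$
Thus $\liminf\beta\,\mathbb E_PN_i\ge h/\zeta^{-1}((i+1)h)$.

For large $n$, all the counted thresholds are finite and positive. The reflected rules $-X$ have the same efficiency, so the same bounds hold for negative thresholds. There are at most $n-1$ finite thresholds in total. Hence
$$\liminf n\beta\ge2\int_{2h}^\infty\frac{dz}{\zeta^{-1}(z)}.$$
Letting $h\to0$ and using (6) gives $\liminf n\beta\ge1$. Since $1-c_n\sim\beta/2$, the proof is complete. $\square$

## C Proof of Theorem 3

The following lemma turns a convex test function into a hard instance.

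**Lemma 1.** *Let $c,\gamma,\eta\in(0,1)$ and $A\ge1$. Let $f(x)=\sum_i\lambda_i(x-\alpha_i)_+$ be a finite sum with $\lambda_i>0$, $\sum_i\lambda_i=1$, and $|\alpha_i|\le A$. Suppose that*
$$\mathbb Ef(X)\le\mathbb Ef(cG)-\gamma\quad\text{for every $n$-point interval rule }X.$$
*Then the conclusion of Theorem 3 holds with $c$ in place of $c_n$ for all $H\ge(2A/(\gamma\eta))^{C_0}$, where $C_0$ is an absolute constant.*

*Proof.* Let $X$ be any $n$-point rule, and let $X^\circ$ be the interval rule with the same weights in the same order. The functions $T_X$ and $T_{X^\circ}$ are linear between the same breakpoints, where $T_{X^\circ}=I$. So $T_X\le I+\delta$ implies $C_X\le C_{X^\circ}+\delta$. By (1),
$$T_X\le I+\delta\quad\Longrightarrow\quad\mathbb Ef(X)\le\mathbb Ef(cG)-\gamma+\delta. \tag{7}$$

Set $k=2\lceil32/\gamma^2\rceil$, $\ell=k^4$, $m=\lfloor H/2\rfloor$, and $O=\{1,3,\dots,2m-1\}$. Choose $C_0$ so that $m\ge4k^5/\gamma$ and $\sqrt m\ge16A/(\gamma^2\eta)$.

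**Games.** A *game* consists of disjoint pairs of stages $(t,t+1)$, called rounds, and a finite nonempty set of allowed stake vectors, with one stake per round. In round $(t,t+1)$, the player sees $\xi_t$, chooses a stake $v_t$, and receives $v_t\xi_t$. The stakes chosen so far must always extend to an allowed vector. The *true value* is the optimal expected payoff. The *planned value* is the optimum when the $\xi_t$ are replaced by independent variables with laws $X_t$.

**The main game.** Let $v(x)=\sum_{\alpha_i<x}\lambda_i\in[0,1]$, and let $f^*$ be the convex conjugate of $f$. Then $f^*(v(x))=xv(x)-f(x)\in[-A,A]$. Put
$$\omega=\mathbb E[G\,v(cG)],\qquad \nu=\mathbb Ef^*(v(cG)),$$
so that $\mathbb Ef(cG)=c\omega-\nu$. The constant $0$ is an interval rule, so convexity gives
$$\gamma\le\mathbb Ef(cG)-f(0)\le c\omega\le1.$$

The main game has a round at each $t\in O$. Its stakes lie in the finite range of $v(\cdot)$ and must satisfy $\sum_tf^*(v_t)\le m(\nu+\gamma/4)$.

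By Chebyshev's inequality, the stakes $v(c\xi_t)$ violate this budget with probability at most $16A^2/(\gamma^2m)$. Play them for as long as they extend to an allowed vector. A violation changes the payoff by at most $\sum_{t\in O}|\xi_t|$. By the Cauchy–Schwarz inequality, the true value is at least
$$m\Big(\omega-\frac{4A}{\gamma\sqrt m}\Big)\ge(1-\eta/4)\,\omega m. \tag{8}$$

Now consider an $n$-branch tree policy. Given the past, the cell mean of $\xi_t$ is an $n$-point rule with $T_X\le I$, and $v_t$ is a function of the cell. Fenchel's inequality and (7) give $\mathbb E[v_t\xi_t-f^*(v_t)]\le\mathbb Ef(cG)-\gamma$. Summing and using the budget, the policy earns at most $c\omega m$.

**The decoys.** There are two kinds.

A *probe* has a single round $(t,t+1)$, for any $t<H$, with stake $0$ or $1/\varphi(0)$. Its true value is $1$. Its planned value is $\mathbb E|X_t|/(2\varphi(0))\ge\mathbb E|X_t|$.

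A *quota game* is given by $p\in\{1/k,\dots,(k-1)/k\}$ and a set $Q\subseteq O$ of $\ell$ rounds. Exactly $p\ell$ stakes must equal $1/(\ell I(p))$, and the rest must be $0$. Let $a=\bar\Phi^{-1}(p)$. Any $p\ell$ of the innovations in $Q$ sum to at most $\sum_{t\in Q}(\xi_t-a)_++ap\ell$, which has mean $\ell I(p)$. So the true value is at most $1$.

The planned value of a quota game is at least
$$(1-\gamma/8)\min_{t\in Q}\frac{T_{X_t}(p)}{I(p)}. \tag{9}$$
To see this, bet whenever $X_t$ lies in its top $p$-quantile, splitting an atom at random if needed, until the quota forces the remaining choices. The quantile indicators are independent Bernoulli$(p)$ variables. Whether a round is forced depends only on earlier rounds. A forced round therefore has mean payoff $0$, and an unforced round has mean payoff $T_{X_t}(p)/(\ell I(p))\ge0$.

Let $\varepsilon=\gamma/16$. For one of the first $\lceil(1-\varepsilon)\ell\rceil$ rounds to be forced, a binomial count must deviate from its mean by at least $\varepsilon\ell/k$. This has probability at most $k^2/(4\varepsilon^2\ell)\le\varepsilon$. Since $(1-\varepsilon)^2\ge1-\gamma/8$, (9) follows.

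**The planner prefers a decoy.** Fix any rules, and let $W$ be the largest planned value of a decoy. The probes give $\mathbb E|X_t|\le W$ for all $t<H$. Suppose $W>0$, and put $\theta=W/(1-\gamma/8)$.

Call $t\in O$ *bad* if $T_{X_t}(p)>\theta I(p)$ for some multiple $p$ of $1/k$. By (9), each $p$ accounts for fewer than $\ell$ bad stages. So there are at most $k^5$ of them. For these we use
$$\mathbb Ef(X_t/\theta)\le f(0)+1\le\mathbb Ef(cG)-\gamma+1.$$

For any other $t\in O$, let $T=T_{X_t/\theta}$. Given $p\le1/2$, let $q=\lceil kp\rceil/k\le1/2$. Concavity and $T(1)=0$ give $T(p)\le(1+2/k)I(q)$. The Cauchy–Schwarz inequality gives $I(q)-I(p)\le\sqrt{q-p}$. Since $I\le1/2$, we get $T(p)\le I(p)+2/\sqrt k\le I(p)+\gamma/4$. The case $p\ge1/2$ is symmetric. By (7), $\mathbb Ef(X_t/\theta)\le\mathbb Ef(cG)-3\gamma/4$.

Altogether, $\sum_{t\in O}\mathbb Ef(X_t/\theta)\le m(\mathbb Ef(cG)-\gamma/2)$. Every allowed stake vector of the main game satisfies
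$$\sum_tv_tx_t\le\theta\Big[\sum_tf(x_t/\theta)+m(\nu+\gamma/4)\Big].$$
The planned value of the main game is therefore at most
$$\theta m(c\omega-\gamma/4)\le(1-\gamma/8)\,c\omega mW. \tag{10}$$

Now multiply all decoy stakes by $c\omega m$. Every decoy then has true value at most $c\omega m$, and the best one has planned value $c\omega mW$.

**Realization as a GP instance.** Each game becomes a separate route, which the robot enters with its first move and cannot leave. The main game is listed last. A route is a tree of locations indexed by the stage and the earlier stakes.

- At the first stage of a round, the robot must visit a new *anchor* location.
- At the second stage, it chooses among *satellites*, one for each admissible stake $v$. This satellite is placed where its correlation with the anchor is $1/2+\kappa v$. The constant $\kappa>0$ is common to all games and small enough that these correlations lie in $(0,1)$.
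- At every other stage, it must visit a new location.

An anchor and its satellites form a cluster. Every other location is its own cluster, including the start, whose prior reading is $0$. Place the clusters on a line at mutual distance at least $\Delta$. Take the prior mean and $R_3$ to be zero, so that $M=0$.

Let $\sigma_y^2$ and $\sigma_\varepsilon^2$ be the signal and noise variances, and let $\rho=\sigma_y^2/\sqrt{\sigma_y^2+\sigma_\varepsilon^2}$. Since $\sigma_\varepsilon>0$, the coefficients $g_t$ are continuous in the covariances. As $\Delta\to\infty$, $g_t(\mathbf s)$ tends to $\rho(1/2+\kappa v_t)$ if $t$ opens a round, and to $0$ otherwise. The convergence is uniform over the finitely many paths, and $g_H=0$ exactly.

The term $\rho/2$ contributes nothing, because innovations and rules have mean zero. After division by $\rho\kappa$, the value of any policy on a route thus differs from its game payoff by $o(1)$. Planned values differ by $o(1)\sum_{t<H}\mathbb E|X_t|\le o(1)HW$. These $o(1)$ terms do not depend on the policy or the rules.

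By (10), one sufficiently large $\Delta$ ensures that every induced policy with $W>0$ enters a decoy. If $W=0$, all planned values vanish, and the tie-breaking order selects a decoy. So every policy in (a) or (b) earns at most $\rho\kappa(c\omega m+o(1))$. By (8), its ratio to $V^*$ is at most $c/(1-\eta/4)+o(1)$, which is below $c+\eta$ for large $\Delta$. $\square$

*Main Proof.* We may assume $\eta<1$. Choose $c$ with $c_n<c<\min\{1,c_n+\eta/2\}$. No distribution $P$ satisfies all the constraints $\mathbb E_PC_X(a)\ge C_{cG}(a)$. The set of distributions is weakly compact and each constraint is closed. So finitely many constraints, at points $\alpha_i$, are already infeasible.

The vectors $(\mathbb E_PC_X(\alpha_i)-C_{cG}(\alpha_i))_i$ form a compact convex set disjoint from the nonnegative orthant. Strict separation gives nonnegative weights $\lambda_i$ summing to $1$, and a gap $\gamma\in(0,1)$, for which the hypothesis of Lemma 1 holds after dropping zero weights. Apply the lemma with $\eta/2$. $\square$

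## D Proof of Theorem 4

**Lower bound.** Let $1\le A\le\sqrt n$ and $\delta=A^2/(64n^2)$, and take $c=1-\delta$. For $|i|\le n$, put $\alpha_i=iA/n$ and $\lambda_i=1/(Z\varphi(\alpha_i))$. The normalizing constant satisfies $Z\le(2n+1)/\varphi(A)$.

Fix an interval rule $X$, and let $d=A/(2n)$. Each finite threshold lies at distance less than $d$ from at most one $\alpha_i$. So at least $n+2$ of the $\alpha_i$ are at distance at least $d$ from every threshold. Within distance $d$ of such a point, $\varphi\ge e^{-Ad-d^2/2}\varphi(\alpha_i)\ge\varphi(\alpha_i)/2$. By (3),
$$C_G(\alpha_i)-C_X(\alpha_i)=\min_j\int_{\alpha_i}^{b_j}(x-\alpha_i)\varphi(x)\,dx\ge\frac{d^2}4\varphi(\alpha_i)=4\delta\,\varphi(\alpha_i).$$
At the remaining $\alpha_i$, this difference is nonnegative.

For every $a$, we also have $C_{cG}(a)\ge\mathbb E[cG-a;\,G>a]=C_G(a)-\delta\varphi(a)$. Therefore
$$\mathbb Ef(cG)-\mathbb Ef(X)\ge\frac{4(n+2)\delta-(2n+1)\delta}{Z}\ge\delta\varphi(A).$$

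Apply Lemma 1 with $\gamma=\delta\varphi(A)$ and $\eta=\delta/2$. It gives relative loss at least $A^2/(128n^2)$ whenever $H\ge(ne^{A^2})^{C_1}$, for an absolute constant $C_1$. If $H\ge n^{3C_1}$, the choice $A^2=\min\{n,(\log H)/(2C_1)\}$ is at least $1$ and meets this condition. This proves the lower bound for both kinds of policy.

**Upper bound.** Theorems 1 and 2 give the bound $1/n$. It remains to analyze the equally spaced rule $X$, whose spacing is $h=2\tau/(n-2)$. Since $J_0\ge0$ in a nonnegative instance, we may assume $h<1$. Put $c=1-h^2$.

Let $p=\bar\Phi(a)$, where $a$ lies in a bounded cell $[b,b+h]$ with conditional mean $\bar x$. Then
$$I(p)-T_X(p)=\mathbb E[G-\bar x;\ a<G<b+h]=\mathbb E[\bar x-G;\ b<G<a].$$
On one of these two intervals, the density is at most $\varphi(a)=I(p)$. So the difference is at most $h^2I(p)$. For $|a|>\tau$, we have $I(p)\le\varphi(\tau)$ and $T_X(p)\ge0$. Hence $T_X\ge cI-\varphi(\tau)$ everywhere, which gives $C_{cG}\le C_X+\varphi(\tau)$.

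Fix a prefix $s_{\le t}$, and let $g^-$ and $g^+$ be the extreme values of $g_t$ over its completions. The slopes of $J^c_t$ in $x_t$ lie in $[g^-,g^+]$. Consider the policy that follows this prefix and then takes a completion attaining $g^+$ if $\xi_t>0$, and $g^-$ otherwise. Since $M\ge0$, it earns at least $(g^+-g^-)\varphi(0)$. Thus $g^+-g^-\le V^*/\varphi(0)$.

Backward induction using (1) now gives
$$J_t\ge J^c_t-(H-t)\,V^*\varphi(\tau)/\varphi(0).$$
Appendix A shows that $J^c_0\ge cV^*$, so
$$J_0\ge\big(1-h^2-He^{-\tau^2/2}\big)V^*\ge\Big(1-\frac{8\log(Hn^2)+1}{(n-2)^2}\Big)V^*.$$
By Theorem 1, both the induced policy and a tree policy earn at least $J_0$. $\square$
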